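# How much does it help to skip past streams adaptively?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stream is too fast to be read in full, a monitor can sample it at random, or it can decide what to skip from what it has already seen. We compare the two approaches for small-memory algorithms on arbitrarily ordered streams of known length $m$.

Consider any statistic that is defined on all such streams and does not depend on their order. Suppose a skipping algorithm approximates it with error $\varepsilon$ and small constant failure probability, using $q$ reads and $S$ bits. We show that a uniform sample of $O(q(S+\log m))$ items, processed in $S+O(\log m)$ bits, gives error $3\varepsilon$.

The factor 3 is optimal. For every $\gamma>0$ and infinitely many $m$, we construct a real-valued statistic that adaptive skipping approximates with error 1, using $m^\gamma$ reads and $O(\log m)$ bits. For some $c=c(\gamma)>0$, every algorithm that chooses its reads in advance and drops even an $m^{-c}$ fraction of the stream needs more than $m^c$ bits to achieve error below 3.

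## 1. Introduction

Sketches let a data stream management system analyze massive traffic in little memory, but they must be shown every item. On a fast link this may already be too expensive, and part of the input has to go unread. There are three increasingly general ways of choosing that part.

**Downsampling.** The monitor reads a uniformly random set of positions. The router can do this with no knowledge of the analysis.

**Oblivious skipping.** The monitor follows a schedule, possibly random, that does not depend on the items. Examples are every tenth item, or bursts of consecutive items. The $L_1$-based rule of Bhattacharyya, Madeira, Muthukrishnan and Ye [5] is of this kind on streams with unit counts.

**Adaptive skipping.** The monitor consults its memory before deciding whether to read. The self-join rule of [5], which skips according to the current value of the sketch, is of this kind. ■

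The thesis of [5] is that principled skipping retains guarantees that downsampling loses. Downsampling and skipping also appear side by side, as two formalizations of one problem, in the open problems of the 2006 Kanpur workshop [22, Question 13]. We ask how different they really are.

Without a memory limit they are equivalent for order-invariant statistics [3]: one stores a uniform sample and hands it to the skipping algorithm in random order. With a memory limit this argument fails. The sample arrives in the adversary's order and is too large to be stored and shuffled. Our contributions are as follows.

1. We show that downsampling can replace every skipping algorithm, at three times the error (Theorem 2). For failure probability $\delta$, the number of reads grows by a factor $O((S+\log m)/\delta^2)$, the memory grows by $O(\log m)$ bits, and $\delta$ becomes $4\delta$. The statistic must be order-invariant and defined on all streams of the known length $m$. It need not be linear or continuous. Thus, for polylogarithmic memory and constant $\delta$, adaptivity saves at most a polylogarithmic factor in reads, up to a factor 3 in accuracy.

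2. We show that 3 cannot be replaced by any smaller constant (Theorem 7). This holds even if the simulation may use any oblivious schedule, read all but a polynomially small fraction of the stream, and use exponentially more memory. The statistic is constructed for this purpose. It also yields an order-invariant decision problem, under a promise, that separates adaptive from oblivious skipping in the same way.

3. For the lower bound, we prove that bounded independence plus heavy noise fools $S$-bit streaming algorithms over any alphabet (Theorem 5). For constant independence the error is polynomial in $S$, whereas the bounds of [7, 12] are exponential in $S$.

Section 2 gives the model and the tools we borrow. Section 3 presents the simulation. Section 4 builds a multiset that only adaptive skipping can decode, and Section 5 turns it into a statistic. We review related work in Section 6 and conclude in Section 7.

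## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and take $\log$ to base 2. A *stream* is a sequence $x_1,\dots,x_m$ of items from $[N]$, where $m$ is known. It describes a vector $\boldsymbol V$, in which $\boldsymbol V[i]$ counts the occurrences of $i$. A *statistic* $f$ maps every such vector to a point of a metric space.

A *skipping algorithm* keeps a state of $S$ bits between positions. At time $t$ it decides whether to read $x_t$, and then updates its state. Both steps may depend arbitrarily on the state, on $t$, and on a random string that is not charged to memory. The update may depend on $x_t$ only if $x_t$ is read. The algorithm makes at most $q$ reads in every run. It is *oblivious* if the set of positions it reads depends only on the random string. It *$\langle\varepsilon,\delta\rangle$-approximates* $f$ if, on every stream, its output is within distance $\varepsilon$ of $f(\boldsymbol V)$ with probability at least $1-\delta$.

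**Examples.** For data summarization, take $f(\boldsymbol V)=\boldsymbol V/m$ with the $L_\infty$ distance. For multiplicative estimation of the self-join size, take $f(\boldsymbol V)=\|\boldsymbol V\|_2^2$ with the distance $|\ln x-\ln y|$. ■

### 2.1. Sampling With and Without Replacement

We use a form of the streaming switching lemma [10, 17, 24]. We include a short proof, along the lines of [24], to fix the constants.

**Lemma 1.** Let $q\le Q/2$. Suppose a deterministic procedure reads $q$ elements of $[Q]$ and has at most $2^s$ states after each one. Its final states under uniform sampling with and without replacement are at total variation distance at most $\sqrt{q(s+\log(Q+1))/Q}$.

PROOF. Sample without replacement. Let $A$ be the set of the first $i<q$ draws, and put $\rho=i/Q$. Let $\nu$ be the distribution that includes each element of $[Q]$ independently with probability $\rho$. Then $A$ has distribution $\nu$ conditioned on size $i$. This size is the most likely one, so it has probability at least $1/(Q+1)$.

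Condition further on a state $v$ of probability $\pi_v$, and let $a_j=\Pr[j\in A\mid v]$. The Kullback–Leibler divergence of $A$ from $\nu$ is now at most $\ln((Q+1)/\pi_v)$. Divergence from a product distribution is at least the sum of the divergences of the marginals. Hence Pinsker's inequality gives
$$2\sum_j(a_j-\rho)^2\le\ln\frac{Q+1}{\pi_v}.$$
The next draw equals $j$ with probability $(1-a_j)/(Q-i)$. Its divergence from uniform is at most its $\chi^2$-distance from uniform, which is
$$\frac{Q}{(Q-i)^2}\sum_j(a_j-\rho)^2\le\frac2Q\ln\frac{Q+1}{\pi_v}.$$
The average over $v$ is at most $2(s+\log(Q+1))/Q$. By the chain rule and data processing, each step adds at most this much to the divergence between the states in the two experiments. Sum over the $q$ steps and apply Pinsker's inequality. ■

### 2.2. Two Cited Results

Let $\Sigma$ be a finite set, and give $\Sigma^n$ the uniform measure $\mu$. Let $E_i$ average out coordinate $i$. The Efron–Stein components of $g:\Sigma^n\to\mathbb R$ are
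$$g^{=T}=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,g,\qquad g^{=\ell}=\sum_{|T|=\ell}g^{=T}.$$
The functions $g^{=T}$ are orthogonal and sum to $g$. Each depends only on the coordinates in $T$, and $\|g^{=T}\|_1\le2^{|T|}\|g\|_1$.

**Fact A** (Keller, Lifshitz and Marcus [19, Theorem 1.5]). Let $g:\Sigma^n\to\{0,1\}$ have mean $\beta>0$. Suppose that fixing any $j$ coordinates leaves the mean at most $2^j\beta$. Then for $1\le\ell\le\frac14\log(1/\beta)$,
$$\|g^{=\ell}\|_2^2\le\beta^2\,(C\log(1/\beta)/\ell)^\ell,$$
where $C$ is an absolute constant.

For larger $\ell$, we have $\|g^{=\ell}\|_2\le\sqrt\beta=O_\ell(\beta)$. So if $\beta\ge2^{-s}$ with $s\ge1$, then for every $\ell\ge0$,
$$\|g^{=\ell}\|_2=O_\ell(\beta s^{\ell/2}).\tag{1}$$

**Fact B** (PCPs of proximity [4]). For every polynomial-time language $L$ and constant $\alpha>0$, there is a verifier with the following properties. For a word $\omega$ of length $n$, it tosses $O(\log n)$ coins and non-adaptively queries $O(1)$ bits of $\omega$ and of a proof of length $\mathrm{poly}(n)$. If $\omega\in L$, some proof is accepted with probability 1. If $\omega$ is at relative Hamming distance at least $\alpha$ from $L$, every proof is accepted with probability at most $1/100$.

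## 3. Sampled Sketches

A *sampled sketch* takes a uniform sample of size $Q$, scales it up to a stream of length $m$, and passes that stream to an underlying algorithm.

**Update Procedure:** Select a uniformly random set of $Q$ positions. To do so online, read each position with probability equal to the number of samples still needed divided by the number of positions left.

Give the sampled items the weights obtained by throwing $m$ balls into $Q$ bins. Online, the $j$th weight is binomial, with the unassigned weight as the number of trials and success probability $1/(Q-j+1)$. Pass that many copies of the item to the underlying algorithm.

**Query Procedure:** Return the output of the underlying algorithm.

**Accuracy Analysis.** Let $\boldsymbol W$ be the vector of the scaled stream. It may be very far from $\boldsymbol V$, and we assume nothing about the continuity of $f$. Nevertheless, the mere existence of a skipping algorithm forces $f(\boldsymbol W)$ to be close to $f(\boldsymbol V)$.

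**Theorem 1.** Suppose a skipping algorithm $\mathcal A$ $\langle\varepsilon,\delta\rangle$-approximates $f$ with $q\ge1$ reads and $S$ bits. If
$$q\,(S+2\log(m+1))/\delta^2\le Q\le m,$$
then $f(\boldsymbol W)$ is within $2\varepsilon$ of $f(\boldsymbol V)$ with probability at least $1-3\delta$.

PROOF. List the sampled positions in uniformly random order as $p_1,\dots,p_Q$. Let $J_1,\dots,J_m$ be independent and uniform in $[Q]$, and define a stream by $y_t=x_{p_{J_t}}$. The weights are exchangeable and independent of the sample, so the vector of $y$ has the distribution of $\boldsymbol W$. We identify the two. Let $o$ be the output of $\mathcal A$ on $y$. With probability at least $1-\delta$, it is within $\varepsilon$ of $f(\boldsymbol W)$.

Fix $p_1,\dots,p_Q$ and the random string of $\mathcal A$. Whichever position $t$ is read next, $J_t$ is uniform and independent of everything read before. So $\mathcal A$ acts as a procedure that reads $q$ draws with replacement from $[Q]$, ignoring any it does not need. The state of this procedure consists of the state of $\mathcal A$ and the position of its last read. By Lemma 1 with $s=S+\log(m+1)$, switching to draws without replacement changes the distribution of $o$ by at most $\delta$.

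Make the switch, and let $p_1,\dots,p_Q$ and the random string be random again. Now $\mathcal A$ receives the items of $x$ at a uniformly random sequence of distinct positions. This is exactly what it receives from a uniformly random permutation of $x$. On that input its output is within $\varepsilon$ of $f(\boldsymbol V)$ with probability at least $1-\delta$.

Before the switch, therefore, $o$ is within $\varepsilon$ of $f(\boldsymbol V)$ with probability at least $1-2\delta$. A union bound and the triangle inequality finish the proof. ■

**Time & Space Analysis.** We now use $\mathcal A$ itself as the underlying algorithm.

**Theorem 2.** Suppose a skipping algorithm $\langle\varepsilon,\delta\rangle$-approximates a statistic $f$ with $q\ge1$ reads and $S$ bits. Then $f$ can be $\langle3\varepsilon,4\delta\rangle$-approximated in $S+O(\log m)$ bits by reading a uniformly random set of
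$$Q=\min\{m,\ \lceil q(S+2\log(m+1))/\delta^2\rceil\}$$
positions.

PROOF. If $Q=m$, read everything and run the given algorithm. Otherwise, run it on the scaled stream. The sampler adds two counters to its state. The algorithm is correct in every order, so its output is within $\varepsilon$ of $f(\boldsymbol W)$ with probability at least $1-\delta$. Apply Theorem 1. ■

Any other sketch for $f$ can be used instead. If its error is $\varepsilon'$, the total error is $2\varepsilon+\varepsilon'$.

**Example 1.** Theorem 1 also gives lower bounds. On a stream of $m$ distinct items, $\|\boldsymbol V\|_2^2=m$, while $\|\boldsymbol W\|_2^2\ge m^2/Q$. So estimating the self-join size within a constant factor, with failure probability $1/4$, requires $q(S+\log m)=\Omega(m)$. Tradeoffs of this kind are known for independent samples [8, 9].

The algorithm of [23] attains this tradeoff up to logarithmic factors, for $q$ down to about $\sqrt m$. Thus the factor $S$ in Theorem 1 is needed, up to logarithmic factors. ■

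## 4. Vaults

We now construct a set of items, called a *vault*, that holds one secret bit. Adaptive skipping recovers the bit whatever the order of the items. Oblivious skipping, on suitable orders, learns almost nothing about it.

The items sit at the leaves of a tree, and there are two routes to the secret. If the stream keeps subtrees together, an adaptive algorithm can home in on one leaf and collect its shares of the secret. If the stream mixes many subtrees, their labels keep returning. The algorithm then gets many attempts at finding labels that lie on a hidden curve.

In depth-first order, an oblivious algorithm has neither route. Each label passes only once, and some shares of every leaf go unread. The construction uses Shamir's secret sharing [25]. The name, and the idea of hiding a polynomial among chaff, come from Juels and Sudan [18].

### 4.1. The Construction

Fix an integer $a\ge10$, and put $k=a+7$, $d=2k$ and $H=a^2$. Let $K$ be a sufficiently large even integer. From now on, asymptotic notation refers to $K\to\infty$, with constants that may depend on $a$. Set
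$$B=K^a,\qquad w=K^{6H+2},\qquad D=K^4B^{d+2}w,\qquad M=B^HD.$$
Define the constants $r$ and $h$ by $M=K^r$ and $h=Hr$. All polynomials are over $\mathbb F_p$, for a prime $M^3<p\le2M^3$.

In the tree, each node of depth less than $H$ is called *inner* and has $B$ children, numbered $1,\dots,B$. Each node of depth $H$ has $D$ leaves, so there are $M$ leaves in all. Write $z^j$ for the ancestor at depth $j$ of a leaf $z$. The elements of $[K]$ are called *colors*.

A *random vault* with secret $b\in\{0,1\}$ is drawn as follows. Each polynomial is chosen uniformly and independently, subject to the stated conditions.

1. Each leaf $z$ gets a polynomial $R_z$ of degree at most $K-h-1$, with $R_z(0)=b$.
2. Each inner node $u$ gets a polynomial $R_u$ of degree at most $r$, with $R_u(0)=b$.
3. Each pair of a color $\kappa$ and an inner node $u$ gets $K^4$ *curves*. These are polynomials of degree at most $d$ with constant term $R_u(\kappa)$.
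4. For each such pair, each child $i$ of $u$ independently gets a *label* of color $\kappa$. With probability $K^{-2}$ the child is *chaff*, and its label is uniform in $\mathbb F_p$. Otherwise it picks one of the $K^4$ curves $P$ uniformly, and its label is $P(i)$.

The vault has one item for each color $\kappa$ and leaf $z$. Item $(\kappa,z)$ lists $\kappa$, $z$, the value $R_z(\kappa)$, and the labels of color $\kappa$ of $z^1,\dots,z^H$. It has $O(\log M)$ bits.

A set of items is a *valid vault for $b$* if it arises from an outcome in which, for every pair $(\kappa,u)$:

- at most $2B/K^2$ children are chaff; and
- every polynomial of degree at most $d$ that passes through $d+2$ of the points $(i,\text{label of }i)$ has constant term $R_u(\kappa)$.

**Lemma 2.** A random vault is valid with probability $1-O(1/M)$.

PROOF. There are at most $M$ pairs $(\kappa,u)$. For each, the first condition fails with probability at most $\exp(-B/(3K^2))$, by a Chernoff bound.

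For the second condition, fix $R_u(\kappa)$, the choices made by the children, and a set of $d+2$ children. If $d+1$ of them picked the same curve, that curve is the only possible polynomial, and its constant term is correct. Otherwise no curve was picked by more than $d$ of them. Their labels are then independent and uniform, and fit a polynomial of degree at most $d$ with probability $1/p$. The union bound is $MB^{d+2}/p\le1/M$. ■

### 4.2. Opening a Vault

Suppose the stream has length at most $K^2M$. It contains each item of the vault once, in any order, among other items that are recognizably not part of it. For $0\le j\le H$, put
$$w_j=B^{H-j}w,\qquad\tau_j=(K^6B)^{H-j}.$$
Cut the stream into consecutive *$j$-windows* of length $w_j$; the last may be shorter. For $j<H$, each $j$-window is a union of at most $B$ of the $(j+1)$-windows.

**Update Procedure:** Choose a uniformly random target leaf $z$. For each $j\in[H]$, give each position a *$j$-mark* independently with probability $\min\{1,K/\tau_j\}$. Three tasks run together.

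*Searching.* Keep flags $0,\dots,H$. Flag 0 is always up. Flag $j\ge1$ is lowered at the start of every $j$-window. If a position has a $j$-mark and flag $j-1$ is up, read it, and raise flag $j$ if the item lies under $z^j$. While flag $H$ is up, read every position.

*Guessing.* For each $j<H$, at the start of every $j$-window, guess uniformly a color $\kappa$ and a set of $d+2$ children of $z^j$. During the window, note the label of a guessed child whenever an item of color $\kappa$ under it is read. If all $d+2$ points are noted and lie on a polynomial $P$ of degree at most $d$, add $(\kappa,P(0))$ to *list $j$*. Do not add it if the list already contains that color or already has $r+1$ entries.

*Summing.* Keep sums $\sigma_0,\dots,\sigma_h$, initially zero. On reading an item $(\kappa,z)$ of the target leaf, add $(-1)^{\kappa-1}\binom K\kappa R_z(\kappa)\kappa^i$ to each $\sigma_i$.

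**Query Procedure:** If some list has $r+1$ entries, interpolate them and take the constant term. Otherwise, let $E$ be the set of colors in the lists, so that $|E|\le h$. Write
$$\Lambda(x)=\prod_{\kappa\in E}(1-x/\kappa)=\sum_i\Lambda_ix^i,$$
and take $\sum_i\Lambda_i\sigma_i$. Output 1 if the value taken is 1, and output 0 otherwise.

**Accuracy Analysis.** We show that, in every color, either the search reaches the target or the guessing succeeds at one of its ancestors.

**Theorem 3.** On a valid vault for $b$, in any order, the procedure outputs $b$ with probability $1-O(1/K)$.

PROOF. Fix an outcome witnessing validity, and fix a color $\kappa$. The following definitions depend on the order of the stream, but not on the algorithm's coins.

A *$j$-cell* is a pair of a $j$-window and a node of depth $j$. It contains the items of color $\kappa$ that lie in that window and under that node. Let $X_0$ be the set of all $M$ items of color $\kappa$. For $j\in[H]$, obtain $X_j$ from $X_{j-1}$ by deleting the first $\tau_j$ members of $X_{j-1}$ in every $j$-cell, or all of them if there are fewer. Then
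$$\text{at most }M/\tau_j\text{ of the }j\text{-cells meet }X_j.\tag{2}$$
For $j\ge1$, this holds because each such cell lost $\tau_j$ items. For $j=0$, it holds because there are at most $K^2M/w_0=M/\tau_0$ windows.

Consider a $j$-cell with $j<H$. A child of its node is *heavy* if the cell has at least $\tau_{j+1}$ members of $X_j$ under that child. The cell is *rich* if $d+2$ of its heavy children picked the same curve. An inner node is *exposed* if at least $K^2B^{d+2}$ of its cells are rich. A leaf $z$ is *bad* for $\kappa$ if item $(\kappa,z)$ is not in $X_H$ and no ancestor of $z$ is exposed.

*Few leaves are bad.* Fix $j<H$. We count the items of $X_j\setminus X_{j+1}$ whose ancestor at depth $j$ is not exposed. They are of three kinds.

- Items in rich $j$-cells. A node that is not exposed has at most $K^2B^{d+2}w_j$ of these, out of its $K^4B^{d+2}w_j$ items. This gives at most $M/K^2$ items in total.
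- Items whose ancestor at depth $j+1$ is chaff. There are at most $2M/K^2$ of these.
- All others. A cell that is not rich has at most $(d+1)K^4$ heavy children that are not chaff. Each loses at most $\tau_{j+1}$ items in each of at most $B$ subwindows. The at most $B$ children that are not heavy lose fewer than $\tau_{j+1}$ items each. So the cell contributes at most $(d+2)K^4B\tau_{j+1}=(d+2)\tau_j/K^2$ items. By (2), the total is at most $(d+2)M/K^2$.

Hence at most $H(d+5)M/K^2$ leaves are bad for $\kappa$. With probability $1-O(1/K)$, the target $z$ is bad for no color. Assume this.

*The search reads every target item in $X_H$.* A fixed set of at least $\tau_j$ positions has no $j$-mark with probability at most $\exp(-K)$. We may therefore assume, for every color and every $j\in[H]$, that each of the following sets contains a $j$-mark:

- the first $\tau_j$ members of $X_{j-1}$ in a $j$-cell that has that many;
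- the members of $X_{j-1}$ in a $(j-1)$-cell that lie under one heavy child.

There are $O(KM)$ such sets, so the assumption fails with probability $O(KM\exp(-K))$.

We claim that flag $j$ is up whenever a member of $X_j$ under $z^j$ arrives. This is clear for $j=0$. For $j\ge1$, the item is preceded by the first $\tau_j$ members of $X_{j-1}$ in its cell. One of these has a $j$-mark, and by induction flag $j-1$ was up when it arrived. It raised flag $j$, which stays up for the rest of the window. In particular, item $(\kappa,z)$ is read if it lies in $X_H$.

*Guessing succeeds at exposed nodes.* Suppose $z^j$ is exposed in color $\kappa$. By the claim and the assumption on marks, in each of its rich cells the algorithm reads an item under every heavy child. The guess for that window is $\kappa$, together with $d+2$ heavy children on one curve, with probability at least $1/(KB^{d+2})$.

The guesses are independent, so all of them miss with probability at most $\exp(-K)$. We may assume that this happens for none of the $KH$ pairs $(\kappa,j)$. So either $\kappa$ enters list $j$, or that list fills up.

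*Decoding.* By validity, every entry of list $j$ has the form $(\kappa,R_{z^j}(\kappa))$. A full list therefore gives $R_{z^j}(0)=b$.

If no list is full, then item $(\kappa,z)$ has been read for every $\kappa\notin E$. The polynomial $R_z\Lambda$ has degree at most $K-1$, so its $K$th finite difference vanishes. Thus
$$b=R_z(0)\Lambda(0)=\sum_{\kappa=1}^K(-1)^{\kappa-1}\binom K\kappa R_z(\kappa)\Lambda(\kappa).$$
The unread colors lie in $E$, where $\Lambda$ vanishes. So the right side equals $\sum_i\Lambda_i\sigma_i$. ■

**Time & Space Analysis.**

**Theorem 4.** The procedure uses $O(\log M)$ bits. If it is stopped after $M^{16/a}$ reads, Theorem 3 still holds.

PROOF. The state consists of a constant number of flags, counters, node names and field elements.

For $j\ge1$, flag $j$ can be up only in a $j$-window that contains a $j$-marked item under $z^j$. There are $KDB^{H-j}$ items under $z^j$, so the expected number of such windows is at most $K^2DB^{H-j}/\tau_j\le K^2D$. For $j=0$ there are at most $M/\tau_0\le D$ windows.

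For $j<H$, the $(j+1)$-marks are independent of the $j$-marks. In expectation, a $j$-window contains at most $Kw_j/\tau_{j+1}\le KBw$ of them. An $H$-window has at most $w$ positions. So the expected number of reads is at most $(H+1)K^3BDw$.

By Markov's inequality, with probability $1-O(1/K)$ the number of reads is at most
$$K^4BDw=K^{14a^2+17a+12}\le K^{16a^2}\le M^{16/a}.$$
Here we used $a\ge10$ and $M\ge K^{a^3}$. ■

From now on the procedure is always stopped at this limit, so its bounds on reads and memory hold on every input.

### 4.3. Bounded Independence Plus Noise

The lower bound needs curves of constant degree to stay hidden from an algorithm whose memory could store many of them. A random sequence is *$j$-wise uniform* if any $j$ of its coordinates are independent and uniform.

**Theorem 5.** Let $k\ge1$, let $\Sigma$ be any finite set, and let $Y\in\Sigma^n$ be $2k$-wise uniform. Form $Z$ by keeping each coordinate of $Y$ independently with probability $\theta$, and otherwise replacing it by a fresh uniform symbol. Suppose a deterministic $S$-bit algorithm reads the $n$ symbols in order. Its final states on $Z$ and on a uniform input are at total variation distance $O_k(n(\theta s)^k)$, where $s=S+k\log(2n)$.

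PROOF. We begin with the decomposition of Forbes and Kelley [12]. Let $F$ indicate that the final state lies in a given set. Let $a_{j,v}$ indicate that the first $j-1$ symbols lead to state $v$. Let $b_{j,v}$ indicate that the remaining symbols lead from $v$ into the set. For each $j$, we have $F=\sum_va_{j,v}b_{j,v}$.

Group the components $F^{=T}$ with $|T|>k$ by the $(k+1)$th smallest element $j$ of $T$. This gives
$$F=\sum_{\ell\le k}F^{=\ell}+\sum_{j=1}^n\sum_va_{j,v}^{=k}\,(b_{j,v}-E_jb_{j,v}).$$
Since $Z$ is $k$-wise uniform, the expectation of the first sum on $Z$ is the uniform mean of $F$. In the second sum, the last factor is bounded by 1 in absolute value. Given $Y$, the two factors are independent, and $\mathbf E[a_{j,v}^{=k}(Z)\mid Y]=\theta^ka_{j,v}^{=k}(Y)$. It therefore suffices to prove, for each $j$, that
$$\sum_v\mathbf E\,|a_{j,v}^{=k}(Y)|=O_k(s^k).\tag{3}$$

The supports of the $a_{j,v}$ partition $\Sigma^{j-1}$ into at most $2^S$ sets. We refine each set by peeling, as in [15]. While its remainder $R$ has $\mu(R)\ge2^{-s}$, choose a largest set $I$ of coordinates for which some assignment $\xi$ satisfies
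$$\mu(R\mid y_I=\xi)\ge2^{|I|}\mu(R).$$
The empty set qualifies, and necessarily $|I|\le s$. Remove the *piece* $A=\{y\in R:y_I=\xi\}$ and continue.

For any set $R$, summing over the components gives $\mathbf E|1_R^{=k}(Y)|\le(2n)^k\mu(R)$. The final remainders have total measure at most $2^{S-s}=(2n)^{-k}$. Together they contribute at most 1 to (3).

Now consider a piece. Write $1_A=1[y_I=\xi]\cdot g$, where $g$ is a function of the other coordinates. Its mean $\beta$ is at least $2^{-s}$, and $\mu(A)=|\Sigma|^{-|I|}\beta$. By the maximality of $I$, the function $g$ satisfies the hypothesis of Fact A. Moreover,
$$1_A^{=k}=|\Sigma|^{-|I|}\sum_{J\subseteq I,\ |J|\le k}\ g^{=k-|J|}\prod_{i\in J}\bigl(|\Sigma|\cdot1[y_i=\xi_i]-1\bigr).$$
On $Y$, the product over $J$ has expected absolute value at most $2^{|J|}$. Given $Y_J$, the other coordinates are $2(k-|J|)$-wise uniform. So the conditional expectation of $|g^{=k-|J|}(Y)|$ is at most $\|g^{=k-|J|}\|_2$.

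There are at most $s^i$ sets $J$ of size $i$. By (1), it follows that $\mathbf E|1_A^{=k}(Y)|=O_k(\mu(A)s^k)$. The pieces are disjoint, so summing over them proves (3). ■

### 4.4. Oblivious Skipping Cannot Open a Vault

Call a placement of the vault's items *depth-first* if, for every color and node, the items of that color under that node are consecutive in the stream.

**Theorem 6.** Fix a depth-first placement, all other items of the stream, and a deterministic oblivious algorithm with at most $K$ bits. Suppose that for every leaf $z$, at least $h+1$ of the items $(\kappa,z)$ are unread. Then the final states on random vaults with secrets 0 and 1 are at total variation distance at most $2/K$.

PROOF. At most $K-h-1$ values of each $R_z$ are read. They are independent and uniform whatever the secret is, so we may fix them.

We change $R_u(0)$ from 0 to 1, one inner node $u$ at a time. There are fewer than $M=K^r$ inner nodes, so it suffices to show that each change costs at most $2K^{-r-1}$. The labels drawn at different inner nodes are independent. We may therefore fix all labels except those of the children of $u$.

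*One color.* The items of color $\kappa$ under $u$ form one block of the stream. Fix $R_u(\kappa)$ and the state at the start of that block. The placement is depth-first, so the algorithm acts on the block as a $K$-bit algorithm that reads the $B$ labels once each, in a fixed order.

For one curve $P$ after another, replace the labels of the children that picked $P$ by uniform ones. To analyze one replacement, condition on which children are neither chaff nor on $P$, and on their labels. Each remaining child is independently on $P$ with probability
$$\theta=\frac{(1-K^{-2})K^{-4}}{(1-K^{-2})K^{-4}+K^{-2}}\le K^{-2},$$
and otherwise has a uniform label. The values of $P$ at the children are $2k$-wise uniform.

Theorem 5 applies with $s\le2K$, so the replacement costs $O(BK^{-k})=O(K^{-7})$. All $K^4$ replacements together cost $O(K^{-3})$.

Hence the transition matrix of the block has the form $A_\kappa+C_\kappa(R_u(\kappa))$. Here $A_\kappa$ is the stochastic matrix for uniform labels. For large $K$, every row of $C_\kappa(R_u(\kappa))$ has $L_1$ norm at most $K^{-2}$.

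*All colors.* The $K$ blocks are disjoint, and their labels are independent given $R_u$. So the distribution of the final state is obtained by multiplying their transition matrices, with fixed stochastic matrices in between, and averaging over $R_u$.

Expand this product. A term with at most $r$ factors $C_\kappa$ depends on at most $r$ of the values $R_u(\kappa)$. Its expectation therefore does not depend on $R_u(0)$. For either value of $R_u(0)$, the other terms have total $L_1$ norm at most
$$\sum_{j>r}\binom KjK^{-2j}\le2K^{-r-1}.$$
Total variation distance is half the $L_1$ distance, so the change costs at most $2K^{-r-1}$. ■

## 5. The Factor of Three

The secret of a vault is not yet a statistic. On an invalid input, the procedure of Section 4.2 may answer 0 in one order and 1 in another. To remove this ambiguity, we put the answer in ordinary data items and lock only a *proof* of it in vaults. Different orders may then yield different proofs, but they are unlikely to certify opposite answers. Hiding a certificate to make a problem total is in the spirit of the cheat sheets of [1].

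**Theorem 7.** For every $\gamma>0$ there is $c>0$ such that, for infinitely many $m$, some statistic $f$ on a domain of size $\mathrm{poly}(m)$, with values in $\{-3,-1,1,3\}$, has the following properties.

(a) A skipping algorithm $\langle1,1/50\rangle$-approximates $f$ with at most $m^\gamma$ reads and $O(\log m)$ bits.

(b) Suppose an oblivious algorithm uses at most $m^c$ bits and always leaves at least $m^{1-c}$ positions unread. Then on some stream its error is at least 3 with probability at least $1/2-o(1)$.

The implicit constants depend on $\gamma$.

PROOF. Take $a=\max\{10,\lceil17/\gamma\rceil\}$, and let $n$ be large.

**The Statistic.** Fix an explicit linear code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{n'}$ with $n'=O(n)$ and relative distance at least $8\alpha$, for a constant $\alpha>0$. For $b\in\{0,1\}$, let
$$L_b=\{\mathrm{Enc}(x)\,\mathrm{Enc}(y):\langle x,y\rangle\equiv b\pmod2\}.$$
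The relative distance between $L_0$ and $L_1$ is at least $4\alpha$. Let *verifier $b$* be given by Fact B for $L_b$ and $\alpha$, with the proofs padded to a common length $T=\mathrm{poly}(n)$. Set
$$K=2(T+n')^4,\qquad m=(T+1)KM\le K^2M.$$

The domain consists of *data items* $(i,\beta)\in[2n']\times\{0,1\}$ and of vault items tagged with an index in $[T]$. A word $\omega\in\{0,1\}^{2n'}$ defines two *data blocks* of $M$ items each. The first cycles through the items $(i,\omega_i)$ with $i\le n'$, and the second through those with $i>n'$.

Call $\boldsymbol V$ *well formed for $b$* if there are a word $\omega\in L_b$ and a proof $\pi$ such that:

- verifier $b$ accepts $(\omega,\pi)$ with probability 1;
- the data items are $K/2$ copies of each of the two blocks of $\omega$;
- for each $i\in[T]$, the items tagged $i$ form a valid vault for $\pi_i$, with each item occurring once.

To *probe* an index $i\in[2n']$, read a uniformly random set of $K$ positions. Among the data items with index $i$ that are seen, choose one uniformly by reservoir sampling and return its bit. Return 0 if there are none. On any stream, the distribution of the result depends only on $\boldsymbol V$.

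Let $\tilde\omega$ be the word of independent probes of all indices. Let $\Delta_b$ be its expected relative distance from $L_b$. Let $\lambda=\lambda(\boldsymbol V)$ be the bit $b$ that minimizes $\Delta_b$, with ties going to 0. Define
$$f(\boldsymbol V)=\begin{cases}3(-1)^\lambda&\text{if }\boldsymbol V\text{ is well formed for 0 or for 1},\\(-1)^\lambda&\text{otherwise.}\end{cases}$$

Suppose $\boldsymbol V$ is well formed for $b$, with word $\omega$. Each index occupies a fraction at least $1/(4n'(T+1))\ge1/(8\sqrt K)$ of the stream. Hence $\tilde\omega=\omega$ with probability $1-o(1)$, and so $\lambda=b$.

**Proof of (a).** Before the stream begins, toss the coins of both verifiers. Run one probe for each queried position of the word. For each queried position $i$ of the proof, run the procedure of Section 4.2 on the items tagged $i$. These $O(1)$ routines use independent coins, and each sees only the positions that it chose to read. If verifier $b$ is the only one that accepts, output $2(-1)^b$. Otherwise output 0.

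By Theorem 4, this takes $O(\log m)$ bits and $O(M^{16/a}+K)\le m^\gamma$ reads.

Fix any stream. For the analysis, imagine running the routines for all positions, whether queried or not. This defines $\tilde\omega$ and a proof $\tilde\pi$, jointly independent of the verifiers' coins.

The triangle inequality gives $\Delta_0+\Delta_1\ge4\alpha$, so $\Delta_{1-\lambda}\ge2\alpha$. The bits of $\tilde\omega$ are independent. By McDiarmid's inequality, $\tilde\omega$ is at distance at least $\alpha$ from $L_{1-\lambda}$ with probability at least $1-\exp(-4\alpha^2n')$. Hence verifier $1-\lambda$ rejects with probability at least $0.99-o(1)$.

When it rejects, the output is $0$ or $2(-1)^\lambda$. Both are within 1 of $(-1)^\lambda$. This settles the streams that are not well formed.

On a well-formed stream, Theorems 3 and 4 show that all queried bits are recovered correctly with probability $1-o(1)$. In that case verifier $\lambda$ accepts. So with probability at least $0.99-o(1)$ the output is $2(-1)^\lambda$, which is within 1 of $3(-1)^\lambda$.

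**Proof of (b).** Since $m=\mathrm{poly}(n)$, we can choose $c>0$ so that $m^c\le n/2\le\sqrt K$. The algorithm then has $S\le n/2$ bits and leaves at least $m/\sqrt K$ positions unread.

Draw $x$ and $y$ independently and uniformly from $\{0,1\}^n$. Let $b=\langle x,y\rangle\bmod2$ and $\omega=\mathrm{Enc}(x)\,\mathrm{Enc}(y)$. Take a proof $\pi$ that verifier $b$ always accepts, and draw independent random vaults with secrets $\pi_1,\dots,\pi_T$.

Arrange the stream in $K$ rounds, each consisting of $T+1$ segments of length $M$. Round $\kappa$ has one segment for each vault, holding its items of color $\kappa$. It also has one data block, which is the first block if $\kappa\le K/2$ and the second otherwise. Order the segments of each round uniformly at random. List each vault segment depth-first, ordering the children of every node uniformly at random. All these choices are independent, and we call them the *layout*.

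By Lemma 2, the stream is well formed for $b$ with probability $1-o(1)$. Then $f=3(-1)^b$, and any output with error less than 3 reveals $b$ by its sign. It suffices to show that, for every fixed random string, the algorithm guesses $b$ with probability at most $1/2+o(1)$.

Fixing the random string fixes the unread positions. Consider one vault and one leaf $z$. The position of item $(\kappa,z)$ is uniform in round $\kappa$, independently for different $\kappa$. So the number of these $K$ items that are unread is a sum of independent indicators with mean at least $\sqrt K$. It is at most $h$ with probability $\exp(-\Omega(\sqrt K))$.

A union bound over the $TM$ pairs of a vault and a leaf shows that, with probability $1-o(1)$, the layout satisfies the hypotheses of Theorem 6 for every vault. Fix such a layout.

For each $x$ and $y$, change the secrets of the vaults to 0, one vault at a time. By Theorem 6, this changes the distribution of the output by at most $2T/K=o(1)$. The vaults are now independent of $x$ and $y$, and we fix them. The first half of the stream then depends only on $x$, and the second half only on $y$.

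What remains is the standard bound for inner product [6]. Let $A_v$ be the set of $x$ that lead to state $v$ at the midpoint. The correlation of the guess with $(-1)^b$ is at most
$$2^{-n}\sum_v\mathbf E_y\Bigl|\sum_{x\in A_v}(-1)^{\langle x,y\rangle}\Bigr|\le2^{-n}\sum_v\sqrt{|A_v|}\le2^{(S-n)/2}=o(1),$$
by orthogonality and the Cauchy–Schwarz inequality. ■

On well-formed streams, the sign of $f$ is an order-invariant decision problem. The proof shows that adaptive skipping solves it with $m^\gamma$ reads and $O(\log m)$ bits, while the oblivious algorithms of (b) have only $o(1)$ advantage over guessing. Thus Theorem 2 does not extend to problems with a promise.

## 6. Related Work

The skipping model is due to Bhattacharyya et al. [5], who give algorithms for summarization, heavy hitters and self-join size. McGregor, Pavan, Tirthapura and Woodruff [23] give upper and lower bounds for several statistics of a randomly downsampled stream. These results concern particular problems and particular ways of skipping.

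The closest general result is that of Bar-Yossef, Kumar and Sivakumar [3], who show that uniform sampling is optimal for symmetric functions when memory is not counted. Using an algorithm as a witness that a random sample preserves the answer is also familiar from canonical testers [14]. In Theorem 1, avoiding all collisions would need about $q^2$ samples. The switching lemma of Jaeger and Tessaro [17], Dinur [10], and Shahaf, Ordentlich and Segev [24] reduces this to about $qS$. The multinomial weights are those of the bag of little bootstraps [20].

Other simulation theorems reduce turnstile algorithms to linear sketches [21], and streaming algorithms for symmetric functions to mergeable ones [11]. The latter work also finds a difference between total and promise problems. In both settings every item is read.

Bounded independence plus noise was introduced by Haramaty, Lee and Viola [16]. Forbes and Kelley [12] showed that it fools branching programs, and [7] gives a version for larger alphabets. Those error bounds are proportional to the number of states, $2^S$, which makes them vacuous for our parameters. Garg, Kothari, Liu and Raz [13] prove memory lower bounds for the related problem of learning noisy parities. The last step of Theorem 6 is a threshold variant of the one-pass case of the streaming XOR lemma [2].

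## 7. Concluding Remarks & Extensions

For order-invariant statistics defined on all streams of a known length, downsampling reproduces any skipping algorithm at three times the error, with nearly the same memory and about $S+\log m$ times as many reads. Below the factor 3, no comparable simulation exists for any oblivious schedule.

The sampled sketch extends to updates $(i,c)$ whose integer counts are visible and have a known total $m$. It treats an update as a run of $c$ unit items, and opens the update only if one of those units is selected. Apart from the sampler's own counter, its skipping rule then needs only the running $L_1$ norm. Deletions are covered by making the sign part of the item and letting $m$ be the sum of the absolute counts. In both cases, $q$ and $S$ refer to the given algorithm on streams of $m$ unit updates.

Several questions remain open. The factor $S$ in the number of reads is needed in Theorem 1, but we do not know whether a different simulation can avoid it in Theorem 2. The statistic of Theorem 7 is artificial, and we know of no standard statistic with such a gap. Our simulation also does not cover streams of unknown length, or analyses that depend on the order of the items.
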